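# The Price of Greedy Partitions in Optimistic Optimization of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Optimistic optimization* searches a tree of cells and needs no posterior. To apply it to a Gaussian process with an arbitrary kernel, Grosse, Zhang and Hennig split each cell with the *greedy $k$-center* heuristic, and expect this to cost a factor of two in their regret bound. We determine the cost for binary splits and finite domains of size polynomial in the horizon $N$. If the canonical metric on a subset of $[0,1]^m$ equals $\|x-y\|^\alpha$ with $\alpha<m$, their rate $\tilde O(N^{1-\alpha/m})$ survives. If it is only within a fixed factor of $\|x-y\|^\alpha$, however close to one, the worst-case regret is $N^{1-e^{-\Theta(m)}}$ for large $m$. If it is only bounded above by $\|x-y\|^\alpha$, the worst-case regret is linear for $m\ge2$. These hard instances depend on $N$. Standard kernels are affected too. Take a squared exponential plus a cosine kernel on a fine uniform grid with $L$ periods, and start each split at the cell's own center. The regret is then $\Omega(N/\sqrt{\log L})$ for $N$ between a polynomial in $L$ and $\exp(cL^{2/3})$, against $O(L\log^{3/2}N)$ for plain bisection. Our positive results rest on a packing theorem for farthest-point bisector trees.

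## 1 Introduction

GP-OO (Grosse, Zhang and Hennig, 2022, henceforth GZH) maximizes a sample of a Gaussian process (GP) without computing a posterior. It converts the kernel into a metric, partitions the domain hierarchically, and repeatedly refines the cell with the largest upper confidence bound. With regular partitions of $[0,1]^m$ and an $\alpha$-Hölder metric, its regret after $N$ steps is $\tilde O(N^{1-\alpha/m})$.

Regular partitions ignore the kernel. For kernels that are not isotropic, such as polynomial or periodic ones, GZH (Section 3.3) therefore treat each split as a metric $k$-center problem and solve it with the heuristic of Gonzalez (1985). That heuristic is a 2-approximation, and they conclude that the regret bound grows by a factor of two. This step is what would carry their guarantee over to general kernels.

The approximation guarantee, however, concerns a single split. A split may cut through many tight clusters at once, and both children must then separate the same clusters again. We ask how much this duplication can cost, compared with the best partition.

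In summary, the number of large cells is at most exponential in the packing number of the domain. For isotropic or finite-rank kernels the loss is only a constant, though one that grows exponentially with the dimension (Section 3). The regret rate of GZH thus extends to greedy partitions under exact isotropy. It fails under slight distortion in high dimension, and under their one-sided Hölder assumption the regret can be linear (Section 5). An ordinary seasonal model on an interval already shows the effect (Section 6). None of this contradicts the bound of GZH for regular partitions.

## 2 Background

### 2.1 GP-OO

Let $\mathcal X$ be finite and let $f\sim\mathcal{GP}(0,k)$ have maximum $f^*=f(x^*)$. Evaluations are noiseless. The canonical pseudo-metric
$$d(x,y)=\sqrt{k(x,x)+k(y,y)-2k(x,y)}$$
is the Hilbert space distance between the feature vectors $k(x,\cdot)$ and $k(y,\cdot)$. Diameters refer to $d$.

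A *partition* $T$ is a binary tree of *cells* with root $\mathcal X$, chosen independently of $f$. Each cell of positive diameter is split into two nonempty disjoint children. Each cell $A$ has a center $c_A\in A$ and a radius $\Delta(A)=\max_{x\in A}d(c_A,x)$.

In each step, GP-OO selects the current leaf that maximizes
$$U(A)=f(c_A)+\beta(A)^{1/2}\Delta(A),\qquad \beta(A)=2\log(2|A|N/\epsilon).$$
It replaces this leaf by its children and evaluates $f$ at their centers. A selected leaf of diameter zero is kept, and its own center is evaluated again. The regret $R_N$ is the sum of $f^*-f(x)$ over the evaluations of the first $N$ steps. GZH charge the centers of the selected cells instead; the remark after Lemma 6 covers that convention.

Throughout, $N\ge2$ and $|\mathcal X|\le N^{12}$. We take $\epsilon=1/(N|\mathcal X|)$, so that the confidence bounds hold for all cells at once. With $\Lambda=\sqrt{\log N}$,
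$$\Lambda\le\beta(A)^{1/2}\le8\Lambda. \tag{1}$$
Our lower bounds use nothing about $\beta$ except (1), so they also hold for fixed $\epsilon$ and large $N$.

Let $D_1\ge D_2\ge\dots$ be the diameters of the cells of $T$, padded with zeros. Let $n_T(r)$ be the number of cells of diameter at least $r$. There are exactly $n_T(r)+1$ maximal cells of diameter less than $r$. Put
$$S_N(T)=\sum_{i\le N}D_i=\int_0^\infty\min\{N,n_T(r)\}\,dr.$$
The argument of GZH, repeated in Lemma 5, gives
$$\mathbb E R_N\le C\Lambda S_N(T). \tag{2}$$
If $\mathcal X\subset[0,1]^m$ and $d(x,y)\le\|x-y\|^\alpha$, the regular partition has $D_i=O(i^{-\alpha/m})$. For $m>\alpha$, (2) then gives their rate.

### 2.2 Greedy partitions

A partition is *greedy* if every cell $A$ is split as follows. Choose any first center $a\in A$. Choose a second center $b\in A$ farthest from $a$. Assign each point of $A$ to the nearer center, breaking ties arbitrarily. By the triangle inequality,
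$$d(a,b)\ge\tfrac12\operatorname{diam}A. \tag{3}$$

A greedy partition is *inheriting* if always $a=c_A$. For comparison, we call a partition *exact* if $a,b\in A$ instead minimize $\max_{x\in A}\min\{d(x,a),d(x,b)\}$, with points again assigned to the nearer center.

## 3 The Size of Greedy Partitions

By (2), a partition is good if it has few large cells. We count these cells for arbitrary kernels (Section 3.1) and for kernels with a flat geometry (Section 3.2). All proofs are in the Supplement.

### 3.1 Arbitrary kernels

Let $P(r)$ be the largest number of points of $\mathcal X$ with pairwise distances at least $r$. Every partition has $n_T(r)\ge P(r)-1$. The general upper bound is exponentially larger.

**Proposition 1.** *Every greedy partition satisfies $n_T(r)<2^{P(r/4)}$ for all $r>0$.*

The exponential is necessary. Take $K$ equidistant clusters, each a tiny copy of the same subset of a line. The two centers fall into different clusters. All other clusters are almost tied between the two centers, so the position on the line decides, and each of them is cut in two. Both children inherit $K-1$ clusters, and the process repeats. Lemma 3 shows that no choice of first centers avoids exponential growth.

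### 3.2 Flat geometries

Call $k$ *isotropic* if $d(x,y)=g(\|x-y\|)$ for a continuous, strictly increasing function $g$.

**Proposition 2.**

*(a) Let $k$ be isotropic on $\mathcal X\subset\mathbb R^m$, or let its Gram matrix have rank at most $m$. For every greedy partition $T$, every partition $T'$ and every $N$,*
$$S_N(T)\le(60m)^{3m}S_N(T').$$

*(b) Let $m$ be large and let $k$ be isotropic on $[0,1]^m$. There are a finite $\mathcal X\subset[0,1]^m$ and a partition $T'$ such that $S_N(T)\ge2^{m/5}S_N(T')$ for every greedy or exact partition $T$ and all $N\ge2^{m/4}$.*

*(c) Suppose that on a compact box in $\mathbb R^m$ the map $x\mapsto k(x,\cdot)$ is injective and $C^1$, with injective differential. Then $n_T(r)\le Cr^{-m}$ for every greedy partition of every finite subset of the box. The constant depends only on the kernel and the box.*

Part (a) covers the polynomial kernels considered by GZH. Greedy cells can be arbitrarily thin, so we cannot count them by their own volumes. We count instead the cells that meet one small ball. Each split through that ball is rescaled to unit size and its halfspaces are enlarged slightly. The resulting convex bodies overlap, but the sum of their *squared* volumes does not increase.

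## 4 Related Work

**Work on optimistic optimization.** Bubeck et al. (2011), Munos (2011) and Shekhar and Javidi (2018) assume a partition with shrinking, well-shaped cells. Grill et al. (2018) use dyadic intervals. These analyses do not address whether recursive $k$-center splits produce such a partition.

**Work on top-down trees.** Splitting by the nearer of two centers goes back to the bisector trees of Kalantari and McDonald (1983) and the metric trees of Uhlmann (1991). Dasgupta and Freund (2008) and Verma et al. (2009) study how many *levels* various trees need to halve a diameter. The former show that for $k$-d trees this number can be exponential in the intrinsic dimension. Proposition 1 follows from an elementary depth bound of this kind, which may be folklore. Our other results concern the *number of cells*, which depth does not determine. Packing bounds are known for trees built to have fat cells (Arya et al., 1998). We know of none for farthest-point bisector trees. Using the volume of an enlarged convex body as a potential is an idea from contextual search (Liu et al., 2021).

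**Work on global hierarchies.** Dasgupta and Long (2005) run the farthest-point heuristic once, on the whole space. They obtain a hierarchy whose $i$-clustering has radius at most eight times the optimal $i$-center radius, for every $i$. Related constructions are those of Har-Peled and Mendel (2006) and Chubet et al. (2023). The optimal $i$-center radius is at most the $i$-th largest diameter of any partition. Hence the Dasgupta–Long tree has $S_N\le16\min_{T'}S_N(T')$ for every kernel, which repairs the failures shown here.

## 5 Regret

Fix $\alpha\in(0,1]$ and $\eta\in[0,1]$. Consider the instances with $\mathcal X\subset[0,1]^m$, $|\mathcal X|\le N^{12}$ and
$$(1-\eta)\|x-y\|^\alpha\le d(x,y)\le\|x-y\|^\alpha\qquad(x,y\in\mathcal X). \tag{4}$$
Up to scaling, $\eta=0$ is the hypothesis of Proposition 2 of GZH, and $\eta=1$ is the Hölder condition in their Assumption 1. For $m>\alpha$, regular partitions have regret $\tilde O(N^{1-\alpha/m})$ for every $\eta$.

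In the next statement, upper bounds hold for all instances and all greedy partitions. A lower bound means that for each large $N$ there is one instance on which *every* greedy partition has that regret.

**Proposition 3.** *For fixed $m,\alpha,\eta$ and large $N$, the worst-case expected regret of GP-OO with a greedy partition under (4) is as follows.*

*(a) If $\eta=0$ and $m>\alpha$, it is $O(N^{1-\alpha/m}\sqrt{\log N})$.*

*(b) If $0<\eta<1$ and $m\ge m_0$, it lies between $N^{1-e^{-c_1m}}$ and $N^{1-e^{-c_2m}}$. The constants $m_0,c_1,c_2>0$ depend only on $\alpha$ and $\eta$.*

*(c) If $\eta=1$, it is*
$$\Theta\big(N\min\{1,(\log N)^{1/2-\alpha/m}\}\big),$$
*which is $\Theta(N)$ for $m\ge2$. On the hard instance, even the best evaluated point has expected regret $\Omega((\log N)^{-\alpha/m})$. Both lower bounds also hold for exact partitions.*

In (b), duplication recurs at every scale and turns dimension $m$ into an effective dimension $e^{\Theta(m)}$. In (c), about $\log N$ clusters generate $N$ large cells, which absorb the whole budget. The last sentence of (c) shows that solving each 2-center problem exactly does not help.

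## 6 An Example with Standard Kernels

The instances above are built by hand. We now consider a local kernel plus a seasonal one,
$$k(x,y)=\phi(|x-y|)+\psi(|x-y|_{\mathbb T}), \tag{5}$$
where $|t|_{\mathbb T}$ is the distance from $t$ to the nearest integer. We assume:

- $\phi(0)=1$ and $0\le\phi(t)\le Ce^{-ct^p}$ for some $p>0$. We write $p=\infty$ if $\phi$ has compact support.
- $\psi(s)-\psi(t)\ge\kappa(t-s)^2$ for $0\le s\le t\le1/2$ and some $\kappa>0$.
- $d(x,y)\le C|x-y|$.

Thus $\phi$ may be a Matérn kernel with $\nu>1$ ($p=1$), the squared exponential ($p=2$), or a $C^2$ Wendland kernel ($p=\infty$). The periodic part may be $\cos2\pi t$, with $\kappa=8$, or $\exp(-2\sin^2(\pi t)/\lambda^2)$.

**Proposition 4.** *For such a kernel there are $c,C>0$ with the following property. Let $L\ge2$ and $Q$ be integers, let $\mathcal X=\{0,1/Q,2/Q,\dots,L\}$, and suppose that*
$$L^C\le N\le\exp\big(cL^{p/(p+1)}\big),\qquad 256N\le Q\le N^{10}.$$
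*Then every inheriting greedy partition has at least $N$ cells of diameter at least $1$, and*
$$\mathbb E R_N\ge cN/\sqrt{\log L}.$$
*With the regular partition, $\mathbb E R_N\le CL\log^{3/2}N$.*

Far from both centers only the periodic term matters. Greedy splits therefore keep halving the range of phases, while the cell still spreads over most periods.

For $p=\infty$, where $p/(p+1)$ means $1$, this gives $e^{\Omega(L)}$ large cells although $P(1/4)=O(L)$. So Proposition 1 is tight, up to the constant in the exponent, for a stationary kernel on a uniform grid. The example also shows that the constant in Proposition 2(c) can grow superpolynomially with the length of the domain.

## 7 Conclusion

The factor two of a single greedy split does not survive recursion. Relative to the best partition, greedy splitting loses a constant for isotropic and finite-rank kernels, and can lose the entire regret guarantee otherwise. A global hierarchy avoids the problem.

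Some questions remain open. The best constant in Proposition 2(a) lies between $2^{\Omega(m)}$ and $m^{O(m)}$. Proposition 4 is proved only for inheriting partitions. We have not treated more than two children, and we have not compared greedy with exact partitions, since both can fail.

## Supplement: Theoretical Analysis

### A.1 Background

Write $w=\mathbb Ef^*$, so that $\mathbb E(\max f-\min f)=2w$. Constants $c,C>0$ may change from line to line. We use three standard facts.

1. **Gaussian tails.** $\mathbb P(|f(x)-f(y)|>u\,d(x,y))\le2e^{-u^2/2}$.
2. **Euclidean packing.** A subset of $\mathbb R^m$ of Euclidean diameter $D$ has at most $(1+2D/s)^m$ points with pairwise distances at least $s$.
3. **Consequences of Dudley's entropy bound.** If $d\le\|x-y\|^\alpha$ on $\mathcal X\subset[0,1]^m$, then $w\le C(m,\alpha)$. If $d\le C\min\{1,|x-y|\}$ on $\mathcal X\subset[0,L]$ with $L\ge2$, then $w=O(\sqrt{\log L})$.

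### A.2 Upper bounds on the number of cells

**Lemma 1.** In a greedy partition, let the cell $A'$ lie $t$ levels below the cell $A$, with $\operatorname{diam}A'\ge r>0$. Then $A$ contains $t+1$ points with pairwise distances at least $r/4$.

**Proof of Lemma 1.** Consider a split on the path from $A$ to $A'$. Let $c$ be the center of the child on the path, and $s$ the other center. Every $x$ in that child has $d(x,c)\le d(x,s)$. Hence $d(x,s)\ge d(c,s)/2\ge r/4$ by (3). Take the $t$ centers $s$ together with one point of $A'$. ∎

**Proof of Proposition 1.** By Lemma 1, a cell of diameter at least $r$ has depth at most $P(r/4)-1$. ∎

**Lemma 2.** Let $A_0$ be a cell of a greedy partition of a finite set in a Hilbert space. Let $u\in A_0$ and $\tau=1/(50m)$. Suppose that an $m$-dimensional subspace $E$ satisfies
$$\operatorname{dist}(x-u,E)\le\tau\|x-u\|\qquad(x\in A_0).$$
Then, for every $r>0$, at most $(30m)^{2m}$ of the maximal cells of diameter less than $r$ inside $A_0$ meet the closed ball $B=B(u,\tau r)$.

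**Proof of Lemma 2.** Translate so that $u=0$. Call a cell $A\subseteq A_0$ a *fork* if $\operatorname{diam}A\ge r$ and both its children meet $B$. The hyperplane bisecting the two centers of a fork passes within $\tau r$ of the origin.

For a cell $A\subseteq A_0$, let $n_1,n_2,\dots$ be the unit normals of these hyperplanes at the forks strictly above $A$, each pointing to the side of $A$. Then $\langle x,n_i\rangle\ge-\tau r$ for all $x\in A$. Define the convex body
$$W(A)=\{x\in E:\ \|x\|\le3,\ \langle x,n_i\rangle\ge-5\tau\text{ for all }i\}.$$
It contains the ball of radius $5\tau$ in $E$, whose volume we call $v$.

Let $A$ be a fork with centers $a,b$. Put $\rho=\|a-b\|$ and $n=(a-b)/\rho$. By (3), $r\le\operatorname{diam}A\le2\rho$. Since $A$ meets $B$, we have $\|a\|\le2\rho+\tau r\le3\rho$.

Let $\hat a$ be the projection of $a/\rho$ onto $E$. Then $\|\hat a\|\le3$ and $\|\hat a-a/\rho\|\le3\tau$. Since also $\langle a,n\rangle\ge\rho/2-\tau r$, we obtain
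$$\langle\hat a,n_i\rangle\ge-5\tau,\qquad\langle\hat a,n\rangle\ge\tfrac12-5\tau.$$
In particular $\hat a\in W(A)$.

The bodies of the two children are $W_\pm=W(A)\cap\{\pm\langle x,n\rangle\ge-5\tau\}$. The map $x\mapsto(1-25\tau)x+25\tau\hat a$ sends $W_+$ into $W(A)$. Each image point has inner product at least $25\tau/2-5\tau>5\tau$ with $n$, so it lies outside $W_-$. Since $(1-25\tau)^m\ge1/2$,
$$\operatorname{vol}W(A)\ge\operatorname{vol}W_-+\tfrac12\operatorname{vol}W_+.$$
The same argument with $b$ exchanges the two signs. As $(s+t/2)^2\ge s^2+t^2$ for $s\ge t\ge0$, it follows that
$$(\operatorname{vol}W(A))^2\ge(\operatorname{vol}W_+)^2+(\operatorname{vol}W_-)^2. \tag{6}$$

By induction from the bottom, every cell $A$ contains at most $(\operatorname{vol}W(A)/v)^2$ of the cells being counted. For a counted cell this holds because $\operatorname{vol}W(A)\ge v$. At a fork it follows from (6). Any other cell of diameter at least $r$ has at most one child that meets $B$, and that child has the same body. At $A_0$ the bound is $(3/(5\tau))^{2m}=(30m)^{2m}$. ∎

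**Proof of Proposition 2(a).** In the finite-rank case, replace the points by feature vectors in $\mathbb R^m$. In the isotropic case, $g$ preserves all comparisons between distances. It therefore suffices to prove $n_T(r)\le(60m)^{3m}n_{T'}(r)$ for the Euclidean metric and $0<r\le\operatorname{diam}\mathcal X$.

The domain is covered by $n_{T'}(r)+1\le2n_{T'}(r)$ sets of diameter less than $r$. By Fact 2, each of them is covered by $(101m)^m$ balls of radius $\tau r$ centered in $\mathcal X$. Apply Lemma 2 to each ball, with $A_0=\mathcal X$ and $E=\mathbb R^m$. This gives
$$n_T(r)\le2(101m)^m(30m)^{2m}n_{T'}(r)\le(60m)^{3m}n_{T'}(r).\qquad∎$$

**Proof of Proposition 2(c).** Let $\Phi(x)=k(x,\cdot)$. By compactness, $\Phi$ is bi-Lipschitz and its differential is uniformly continuous. So there is $r_0>0$ such that
$$\|\Phi(x)-\Phi(u)-D\Phi(u)(x-u)\|\le\tau d(x,u)\quad\text{whenever }d(x,u)\le r_0.$$
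By Proposition 1, the number of maximal cells of diameter less than $r_0$ is bounded independently of $\mathcal X$. For $r\le r_0$, cover each such cell by $O(r^{-m})$ balls of radius $\tau r$ centered in it. Apply Lemma 2 with $E$ the range of $D\Phi(u)$. For $r_0<r\le\operatorname{diam}\mathcal X$, use $n_T(r)\le n_T(r_0)$. ∎

### A.3 Duplication

Fix integers $K\ge3$ and $j\ge1$. Let $h=jK$, $[K]=\{0,\dots,K-1\}$ and
$$Z=\Big\{\sum_{i=1}^h\sigma_i5^{-i}:\ \sigma\in\{0,1\}^h\Big\}.$$
A *cylinder of length $t$* is a subset of $Z$ obtained by fixing the first $t$ digits. Its *halves* are its two subcylinders of length $t+1$.

Suppose that $z,z'\in Z$ first differ at digit $i$. Then $\frac345^{-i}<|z-z'|<\frac545^{-i}$, so an earlier first difference means a larger distance. Moreover, their midpoint lies in the open gap between the halves of their common cylinder of length $i-1$.

A *$(K,j)$-gadget* is the set $[K]^j\times Z$ with a metric that has the following properties, for some $r_1>\dots>r_j>0$ and $\zeta>0$.

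- If the words $y,y'$ first differ at position $i$, then $d((y,z),(y',z'))^2=r_i^2+\zeta^2(z-z')^2$.
- If they agree in their first $i$ positions, $1\le i\le j$, then the distance is less than $r_i$.

The sets $F_y=\{y\}\times Z$ are the *fibers*. A cell is *mixed* if it meets two fibers. Mixed cells have radius at least $r_j$. Let $M(y)$ be the number of maximal cells contained in $F_y$. Their proper ancestors are mixed, so at least $M(y)-1$ mixed cells meet $F_y$.

**Lemma 3.** In every greedy partition of a $(K,j)$-gadget, the average of $\log_2M(y)$ over $y\in[K]^j$ is at least $j(K-2)/4$.

**Proof of Lemma 3.** For a word $v$, let $G_v\subseteq[K]^j$ be the set of words that begin with $v$.

*Step 1: the shape of mixed cells.* We show by induction that a mixed cell of depth $t$ is a union of *blocks*
$$A=\bigcup_{l\in J}G_{vl}\times I_l. \tag{7}$$
Here $v$ has length $i-1<j$, the set $J\subseteq[K]$ has at least two elements, and each $I_l$ is a nonempty union of cylinders of length $t$. Moreover $t\le(i-1)(K-1)+K-|J|<h$. The root has this form.

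Distances between blocks exceed distances within blocks. So the centers $a,b$ lie in different blocks, and these two blocks go whole to their own centers.

Write $z_a,z_b$ for the $Z$-coordinates of the centers. The set $I_l$ of the block of $b$ contains a cylinder of length $t<h$. It therefore contains a point that differs from $z_a$ within the first $t+1$ digits. Since $b$ is farthest from $a$, the same is true of $z_b$.

Every other block is thus divided at $(z_a+z_b)/2$, without ties and without cutting a cylinder of length $t+1$. Each child has the form (7) with fewer blocks. If only one block remains and $i<j$, it has the form (7) at the next level, with $J=[K]$ and all $I_l$ equal. If only one remains and $i=j$, it lies in a fiber.

*Step 2: one level.* For $A$ as in (7), let $M_l$ be the number of maximal cells contained in its block $l$. We claim that if $q$ of the blocks have the same set $I_l=I$, then
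$$\sum\log_2M_l\ge q(q-2)/4, \tag{8}$$
where the sum runs over those $q$ blocks. This is trivial for $q\le2$. Otherwise we use induction on $|J|$.

Suppose first that $I$ lies on one side of $(z_a+z_b)/2$. The center on the other side has its $Z$-coordinate outside $I$, so it belongs to none of the $q$ blocks. All $q$ blocks then pass whole to one child, and the induction hypothesis applies.

Suppose instead that $I$ is cut. At least $q-2$ of the $q$ blocks contain no center; fix $q-2$ such blocks. They appear in both children, with a common set in each child. For these blocks $M_l=M_l'+M_l''\ge2\sqrt{M_l'M_l''}$, where the primes refer to the children. The sum in (8) is therefore at least
$$(q-2)+(q-2)(q-4)/4=q(q-2)/4.$$

*Step 3: all levels.* Consider a cell $G_v\times I$ at the start of a level. Its block $l$ is the disjoint union of $M_l$ maximal cells $B$, each of the form $G_{vl}\times I'$. For $y\in G_{vl}$, let $M^B(y)$ count the maximal cells contained in $B\cap F_y$. By concavity,
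$$\log_2\sum_BM^B(y)\ge\log_2M_l+\frac1{M_l}\sum_B\log_2M^B(y).$$
Average over $y$ and apply (8) with $q=K$. Each of the $j$ levels contributes at least $(K-2)/4$. ∎

Call a $(K,1)$-gadget *simple* if $d=\zeta|z-z'|$ within each fiber.

**Lemma 4.** In every exact partition of a simple gadget, all cells of depth at most $(K-3)/2$ are mixed.

**Proof of Lemma 4.** Consider a cell made of $q\ge3$ fibers restricted to one cylinder $I$ of length $t<h$, and at most one exceptional fiber restricted to a proper superset of $I$. The root is such a cell.

Place one center over each half of $I$, with one of them in the exceptional fiber if there is one. The squared covering radius is then at most $r_1^2+\zeta^2(5^{-t-1}/4)^2$. An optimal pair does at least as well. So, in a fiber without a center, every point shares its first $t+1$ digits with some center.

One of the $q$ fibers has no center. Hence an optimal pair has one center over each half of $I$. The exceptional fiber has points outside $I$, so it must contain a center. Whether or not the two centers share a fiber, both children are again cells of the stated kind, with $t$ increased by one and $q$ reduced by at most two. ∎

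**Proof of Proposition 2(b).** Let $K=m-1$ and $\mathcal X=\{(e_y/\sqrt2,\zeta z):y\in[K],z\in Z\}$, where the $e_y$ are the standard basis of $\mathbb R^K$. For small $\zeta$, the Euclidean metric makes this a simple gadget with $r_1=1$. Its greedy and exact partitions are the same as those for $d$.

By Lemmas 3 and 4, for large $m$ each of them has at least $2^{(m-3)/4}-1$ mixed cells. These have $d$-diameter at least $g(1)$.

Let $T'$ separate whole fibers first. For small $\zeta$,
$$S_N(T')\le(K-1)g\big(\sqrt{1+\zeta^2}\big)+|\mathcal X|g(\zeta)\le mg(1).$$
The ratio exceeds $2^{m/5}$ for large $m$. ∎

### A.4 From cells to regret

**Lemma 5.** Inequality (2) holds for every partition.

**Proof of Lemma 5.** There are fewer than $2|\mathcal X|$ cells. By Fact 1, outside an event of probability at most $2/N^2$,
$$|f(x)-f(c_A)|\le\beta(A)^{1/2}\Delta(A)\qquad\text{for all cells }A\text{ and all }x\in A.$$
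In that case the leaf containing $x^*$ has $U\ge f^*$, and so does the selected cell $A$. Every point of $A$ then has regret at most $16\Lambda\operatorname{diam}A$. A cell of positive diameter is selected at most once, so $R_N\le32\Lambda S_N(T)$.

Fact 1 also gives $\mathbb E(\max f-\min f)^2\le C\Lambda^2D_1^2$. By Cauchy–Schwarz, the exceptional event contributes at most $C\Lambda D_1$ to $\mathbb ER_N$. ∎

**Lemma 6.** Consider a greedy partition and $r>0$. Suppose that with probability at least $1/20$ there is a family of at least $N$ cells, closed under taking parents, all of which satisfy $U(A)\ge f^*+\Lambda r$. Then $\mathbb ER_N\ge cNr^2/w$ for an absolute constant $c>0$.

**Proof of Lemma 6.** On the stated event, some member of the family is a current leaf at each of the first $N$ steps. By (1), every selected cell then has $\Delta\ge r/8$. By (3), the two points evaluated in each step are at distance at least $r/16$.

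It remains to show that two such points are rarely both near-optimal. We use an independent copy $f'$ of $f$, in the manner of Chatterjee et al. (2013); see Ota (2026) for sharp bounds of this type. Let $V=\{x:f(x)\ge f^*-\gamma\}$. Recall that $\mathbb E\max\{f'(x),f'(y)\}=d(x,y)/\sqrt{2\pi}$. Hence for $t>0$,
$$w+\frac{t^2w}2\ge\sqrt{1+t^2}\,w=\mathbb E\max(f+tf')\ge w-\gamma+\frac{t\,\mathbb E\operatorname{diam}V}{\sqrt{2\pi}}.$$
Taking $t=\sqrt{2\gamma/w}$ gives $\mathbb E\operatorname{diam}V\le2\sqrt{\pi\gamma w}$.

For $\gamma=cr^2/w$ with $c$ small, Markov's inequality gives $\mathbb P(\operatorname{diam}V\ge r/16)\le1/40$. So with probability at least $1/40$, every step costs at least $\gamma$. ∎

**Remark (charging selected centers).** Under the convention of GZH, Lemma 5 and the proof of Proposition 3(c) change only by constants. In Lemma 6, suppose that all cells of diameter at least $r/8$ have depth less than $H$. The $N$ selected cells form a tree with at least $N/H$ leaves. So at least $N/H-1$ of them have both children selected, and the lemma holds with $N/H-1$ in place of $N$. By Lemma 1, $H=O(\log N)$ in Proposition 3(b), whose statement is unchanged. In Proposition 4, $H=O(L)$, and the lower bound loses a factor $L$.

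### A.5 Worst-case regret

**Proof of Proposition 3, upper bounds.** For (a), compare with the regular partition using Proposition 2(a), and apply (2).

For (b) and (c), note that fewer than $i$ cells have depth below $\lfloor\log_2i\rfloor$. So $D_i$ is at most the largest diameter at that depth.

In (b), by (4) and Fact 2, a set of diameter $D$ contains at most
$$P_0=\Big\lceil\big(1+2(8/(1-\eta))^{1/\alpha}\big)^m\Big\rceil$$
points with pairwise distances at least $D/8$. By Lemma 1, diameters halve within $P_0$ levels. Hence $D_i\le Ci^{-1/P_0}$, and (2) gives $\mathbb ER_N\le C\Lambda N^{1-1/P_0}$. This is at most $N^{1-e^{-c_2m}}$ for a suitable $c_2$ and large $N$.

In (c), Fact 2 gives $P(r)\le Cr^{-m/\alpha}$ for $r\le\operatorname{diam}\mathcal X$. By Lemma 1, $D_i\le C(\log(i+1))^{-\alpha/m}$. So (2) gives $\mathbb ER_N\le CN(\log N)^{1/2-\alpha/m}$. Fact 3 gives $\mathbb ER_N\le4Nw\le CN$. ∎

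**Proof of Proposition 3(b), lower bound.**

*The domain.* Put $\theta=\eta/7$ and $K=\lfloor e^{\theta^2m/4}\rfloor$. By Hoeffding's inequality and a union bound, there are $K$ vectors in $\{0,1\}^m$ with pairwise Hamming distances in $(1\pm\theta)m/2$. Multiply them by $\sqrt{2/m}$. This gives $u_0,\dots,u_{K-1}\in[0,1]^m$ with pairwise distances in $[1-\theta,1+\theta]$.

Let $j=\lceil8\log_2(N+1)/K\rceil$ and $h=jK$. Identify $(y,z)\in[K]^j\times Z$ with the word $\omega$ formed by $y$ followed by the $h$ digits of $z$. Place it at
$$x(\omega)=\sum_{i=1}^{j+h}\theta^iu_{\omega_i}\in[0,1]^m.$$
Words that first differ at position $i$ are at Euclidean distance between $(1-3\theta)\theta^i$ and $(1+3\theta)\theta^i$. For $K\ge8$ and large $N$, we have $|\mathcal X|=K^j2^{jK}\le C_KN^{11}\le N^{12}$.

*The process.* Let $r_i=((1-4\theta)\theta^i)^\alpha$ for $i\le j+h$, and $r_{j+h+1}=0$. With independent standard normal variables $\xi$, define
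$$f(\omega)=\sum_{i=1}^{j+h}\sqrt{\frac{r_i^2-r_{i+1}^2}{2}}\;\xi_{\omega_1\dots\omega_i}+\zeta z\,\xi_\circ.$$
Words that first differ at position $i$ have $d^2=r_i^2+\zeta^2(z-z')^2$. For small $\zeta>0$ this is a $(K,j)$-gadget. It satisfies (4), because $(1-4\theta)/(1+3\theta)\ge1-\eta$.

*Many cells near the maximum.* The maximizer is almost surely unique. Permuting the letters at any of the first $j$ positions preserves the law of $f$. So the index $y^*$ of the fiber containing $x^*$ is uniform on $[K]^j$.

Always $\log_2M(y)\le jK$. Together with Lemma 3 this gives, for $K\ge8$,
$$\mathbb P\big(\log_2M(y^*)\ge jK/8\big)\ge\frac{K-2}{4K}-\frac18\ge\frac1{16}.$$
On this event at least $N$ mixed cells meet $F_{y^*}$. They form a family closed under taking parents.

*Their confidence bounds.* By a union bound, with probability tending to one as $N\to\infty$, we have $|\xi_\circ|\le\sqrt j$ and
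$$|\xi_{\omega_1\dots\omega_i}|\le2\sqrt{\max\{i,j\}\log K}\qquad\text{for all }\omega\text{ and }i.$$
The $r_i$ decay geometrically, so summing over $i$ gives
$$|f(x)-f(x')|\le C(\alpha,\eta)\sqrt{j\log K}\,\max\{d(x,x'),r_j\}\qquad\text{for all }x,x'.$$
For large $N$ we have $j\le13\Lambda^2/K$. So the factor in front of the maximum is at most $\Lambda/4$ once $m\ge m_0(\alpha,\eta)$.

A mixed cell $A$ that meets $F_{y^*}$ has $\Delta(A)\ge r_j$ and $d(c_A,x^*)\le\Delta(A)+r_j\le2\Delta(A)$. Therefore
$$U(A)\ge f^*-\tfrac12\Lambda\Delta(A)+\Lambda\Delta(A)\ge f^*+\tfrac12\Lambda r_j.$$
Lemma 6 and Fact 3 now give
$$\mathbb ER_N\ge cNr_j^2\ge cN^{1-16\alpha\log_2(1/\theta)/K}.$$
Since $K$ is exponential in $m$, the claim follows. ∎

**Proof of Proposition 3(c), lower bounds.**

*The instance.* Let $K=\lceil4\log_2(N+1)\rceil+2$. Choose $K$ sites in $[0,1/4]^m$ with pairwise distances at least $cK^{-1/m}$. Attach to each site a copy of $\zeta Z$ along the first axis, and call the union $G$. Add a set $O$ of three points $o_1,o_2,o_3$ with first coordinates $3/4$, $7/8$ and $1$.

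Put $r=c'K^{-\alpha/m}$ and $\sigma=\min\{1,\Lambda r\}/8$. With independent standard normal variables, define
$$f(y,z)=\frac r{\sqrt2}\,\xi_y+\zeta z\,\xi_\circ\quad\text{on }G,\qquad f(o_i)=\sigma\chi+\frac r{64}\chi_i.$$
Note that $r\sqrt{\log K}=o(\sigma)$ as $N\to\infty$.

Take $c'$ small, $N$ large, and then $\zeta$ small. Then $G$ is a simple gadget and $|\mathcal X|\le N^{12}$. Also $d\le\|x-y\|^\alpha$, by the following three cases. Within a fiber, $d$ equals the Euclidean distance. Between fibers, $d\le2r$. For pairs that involve $O$, we have $d\le2\sigma\le1/4$ between $G$ and $O$, and $d\le r$ within $O$.

Distances between $G$ and $O$ are at least $\sigma$, which exceeds the diameters of both sets. So every greedy or exact split of the root has children $G$ and $O$. By Lemma 3 or Lemma 4, $G$ contains at least $N$ mixed cells.

*The run.* Some point of $O$, say $o_1$, is neither the center of the root nor the center of $O$. Consider the event
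$$\chi,\chi_1\in[1,2],\qquad\chi_2,\chi_3\le0,\qquad\max_G|f|\le\sigma/2.$$
For large $N$, its probability is bounded below by a positive constant. On this event
$$U(O)\le2\sigma+8\Lambda\cdot\sqrt2\,r/64\le\Lambda r/2,$$
whereas every mixed cell of $G$ has $U\ge\Lambda r-\sigma/2>\Lambda r/2$.

A mixed leaf is available at each of the steps $2,\dots,N$, so $O$ is never selected. All evaluations in these steps lie in $G$ and have regret at least $\sigma/2$. Hence $\mathbb ER_N\ge c\sigma N$, which is the stated order.

Finally, $o_1$ is never evaluated. So on this event every evaluated point has regret at least $r/64$. ∎

### A.6 The seasonal kernel

**Proof of Proposition 4.** The regular partition has $D_i\le C\min\{1,L/i\}$, so its bound follows from (2).

For the lower bound, put $j=\lceil\log_2N\rceil$ and $\delta=2^{-j}/128$. Then $1/Q\le\delta$. Choose $R\le Cj^{1/p}$ such that $\phi(t)<\min\{\kappa\delta^2,1/2\}$ for $t>R$. Since $d^2=2k(0,0)-2k$ and $\phi\ge0$, the assumption on $\psi$ gives
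$$|x-y|>R\ \text{ and }\ d(x,y)\le d(x',y')\quad\Longrightarrow\quad|x-y|_{\mathbb T}<|x'-y'|_{\mathbb T}+\delta. \tag{9}$$

Along each path that we follow in the tree, we will *mark* at most $j+3$ centers. A point is *remote* if it is more than $R$ from all marked points on the line, and *very remote* if it is more than $2R$ from them. The upper bound on $N$, with $c$ small, ensures that $L>(j+3)(4R+2)$. So some full period always consists of very remote points.

*Framed cells.* Call a cell $A$ with marked center $c$ *framed with width $\ell\in[13\delta,1/7]$* if there is a point $c'$ with the three properties below. Here $s(x)\in(-\frac12,\frac12]$ denotes $\pm(x-c)$ modulo $1$, with the sign chosen so that $s(c')>0$.

1. $s(c')=2\ell$, and $d(x,c)\le d(x,c')$ for all $x\in A$.
2. Every very remote $x\in\mathcal X$ with $8\delta\le s(x)\le\ell-\delta$ lies in $A$.
3. Every remote $x\in A$ has $-8\delta\le s(x)\le\ell+\delta$.

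A framed cell contains a very remote point $x_0$ with $s(x_0)\in[\ell-2\delta,\ell-\delta]$. In particular, its diameter is at least $d(x_0,c)\ge1$.

*Step 1: a first framed cell.* Mark the center $c_0$ of the root. Let $b_1$ be the second center of the root's split. Compare it with a remote point $x$ that has $|x-c_0|_{\mathbb T}\ge\frac12-\delta$. By (9), $|b_1-c_0|_{\mathbb T}>\frac12-2\delta$. Consequently
$$\big|\,|x-c_0|_{\mathbb T}+|x-b_1|_{\mathbb T}-\tfrac12\,\big|<2\delta\qquad\text{for all }x. \tag{10}$$

Mark $b_1$, and let $A_1$ be the child with center $c_0$. By (9) and (10), $A_1$ contains every remote $x$ with $|x-c_0|_{\mathbb T}\le\frac14-2\delta$. Likewise, every remote $x\in A_1$ has $|x-c_0|_{\mathbb T}\le\frac14+2\delta$.

Let $b_2$ be the second center of the split of $A_1$. Choose a remote $x\in A_1$ with $|x-c_0|_{\mathbb T}\ge\frac14-3\delta$. Then $d(x,c_0)\le d(b_2,c_0)\le d(b_2,b_1)$. By (9) and (10),
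$$\tfrac14-4\delta<|b_2-c_0|_{\mathbb T}<\tfrac14+6\delta.$$

Mark $b_2$. We claim that its cell is framed, with $c'=c_0$ and width $\ell_0=|b_2-c_0|_{\mathbb T}/2$. Property 1 holds by construction. Measure phases from $c_0$ towards $b_2$. The range in property 2 becomes $[\ell_0+\delta,2\ell_0-8\delta]$. Remote points in this range lie in $A_1$, and go to $b_2$ by (9). Conversely, by (9), a remote point of $A_1$ that goes to $b_2$ has phase in $[\ell_0-\delta,\frac14+2\delta]$. This gives property 3.

*Step 2: one framed cell yields two.* Let $A$ be framed with width $\ell\ge29\delta$. Its first center is $c$, because the partition is inheriting. Let $b$ be the second center. Then
$$d(x_0,c)\le d(b,c)\le d(b,c').$$
By (9), both $|b-c|_{\mathbb T}$ and $|b-c'|_{\mathbb T}$ exceed $\ell-3\delta$. This leaves two cases.

*Case 1: $s(b)\notin[-\ell+3\delta,3\ell-3\delta]$.* By property 3, $b$ is not remote. So every very remote point $x$ has $|x-b|>R$. If also $0\le s(x)\le\ell$, then $|x-b|_{\mathbb T}\ge s(x)+\ell-3\delta$, and by (9) $x$ is strictly nearer to $c$ than to $b$.

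The child with center $c$ is therefore framed with the same width and the same marks. We pass to this child. It is a smaller set, so Case 1 can occur only finitely often in a row.

*Case 2: $|s(b)-\ell|<3\delta$.* Mark $b$ and put $\ell'=s(b)/2\ge13\delta$. We claim that both children are framed with width $\ell'$, each using the other center as $c'$. Their coordinates are $s$ and $s'=2\ell'-s$, and property 1 is immediate.

For property 2, the two required ranges are
$$s\in[8\delta,\ell'-\delta]\qquad\text{and}\qquad s\in[\ell'+\delta,2\ell'-8\delta].$$
Both lie in $[8\delta,\ell-\delta]$, so their very remote points belong to $A$. By (9), these points go to $c$ and to $b$ respectively.

For property 3, a remote point of $A$ has $s\ge-8\delta$ and $s'\ge-4\delta$. If it goes to $c$, then (9) gives $|s|<|s-2\ell'|+\delta$, so $s\le\ell'+\delta$. If it goes to $b$, the same argument gives $s'\le\ell'+\delta$.

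*Step 3: counting.* In Case 2 we have $\ell'+3\delta\ge(\ell+3\delta)/2$. Also $\ell_0+3\delta\ge1/8$. So after $i$ occurrences of Case 2, the width is at least
$$2^{-i}/8-3\delta=(16\cdot2^{j-i}-3)\delta.$$
This is at least $29\delta$ for $i<j$. Step 2 therefore applies for $j$ generations, with at most $j+3$ marks on each path. It produces $2^j\ge N$ distinct cells of diameter at least $1$.

*Step 4: regret.* The cells of diameter at least $1$ are closed under taking parents, and have $\Delta\ge1/2$. By Fact 3, $w\le C\sqrt{\log L}$. If $N\ge L^C$ with $C$ large, Markov's inequality gives $\max f-\min f\le\Lambda/4$ with probability at least $1/2$. All these cells then satisfy $U\ge f^*+\Lambda/4$. Lemma 6 with $r=1/4$ gives $\mathbb ER_N\ge cN/\sqrt{\log L}$. ∎
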